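\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Co}{C_{\mathrm{o}}}
\newcommand{\Cs}{C_{\mathrm{s}}}

\begin{document}
\title{\textbf{On the Worst-Case Cost of Feeding Back Only the State over a Finite Periodic Link}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver that knows the state of a Markov channel returns $b$ bits to the transmitter once every $T$ channel uses. We compare the capacity when these bits may also depend on the channel outputs with the capacity when $kb$ bits are returned but depend on the state alone. Two cases are treated, with $b$ fixed. For finite-state channels with $q$ output letters and unrestricted input and state alphabets, the largest difference is $\log\frac{q}{k+1}+o(1)$ as $q\to\infty$ with $k=o(q)$, for every $T$. Hence replacing one output-dependent bit can take a number of state bits that is exponential in the capacity. For scalar Gaussian channels with Markov fading and an average power constraint, suppose that the state-feedback capacity is at most $c$. The largest output-feedback capacity, over all fading laws, periods and powers, is then $(1+o(1))\,c\lambda/\log\lambda$ as $\lambda=\frac1k\log\frac1c\to\infty$. In each case a specially constructed channel is matched by a bound that holds for all channels in the model.
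\end{abstract}

\section{Introduction}
Feedback over a time-varying channel is commonly identified with channel state information (CSI). The capacity of fading channels with CSI at both ends is found in \cite{GV}, partial CSI at the transmitter is treated in \cite{CS}, and delayed feedback in \cite{Vis}. If both ends know the state of a strongly connected finite-state channel, returning the channel outputs adds nothing \cite{PWG}. Accordingly, when the link to the transmitter has limited size, the usual design problem is to find the best description of the state. This problem is studied in \cite{LLC,RSS,LW} for memoryless or block-fading channels and in \cite{YT} for Markov channels. Capacity expressions that allow the receiver to encode its outputs appear in \cite{APW,Kra}.

Ansari Sadrabadi, Maddah-Ali and Khandani \cite{AMK} let a receiver with perfect CSI report the exact state once every $T$ channel uses. They obtain the capacity of finite-state Markov channels, which is attained by multiplexing codebooks, and that of Gaussian channels with Markov fading, which is attained by power control. Their link must be wide enough to carry the state. It is natural to ask how much narrower it can be made, and whether a narrow link should still be used to describe the state.

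In this paper, we show that describing the state can be a very poor use of the link, and we determine how poor. Let $\Cs(b)$ be the capacity when $b$ bits per period are computed causally from the states. Let $\Co(b)$ be the capacity when they may depend on the past outputs as well. For every $T$ and every even $q$, we construct a channel with $q$ outputs on which one output-dependent bit per period attains almost $\log q$, and therefore almost the full capacity of \cite{AMK}. On the same channel, $k$ bits of state feedback give at most about $\log(k+1)$. Conversely, $\Co(b)-\Cs(kb)\le\log(1+\frac{q-1}{k})$ on every channel with $q$ outputs, and a refinement of this bound matches the example up to a vanishing term when $k=o(q)$. For Gaussian fading we find the worst ratio at low rates, including its leading constant. With the same link in both systems and $\Cs(b)\le c$, the largest value of $\Co(b)/c$ is asymptotic to $\log\frac1c/\log\log\frac1c$. The Gaussian examples use a period that grows as $c\to0$.

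The closest earlier results concern rate-limited helpers. Lapidoth and Wang \cite[Example 7]{LW} give a channel on which telling the message to a one-bit helper raises the capacity from $\log_2 3$ to $2$ bits. Lapidoth and Steinberg \cite{LS} recover part of this gain with a helper that sees the past inputs. Lapidoth, Wang and Yan \cite{LWY} show that, on the Gaussian channel, perfect output feedback makes a helper as useful as one that knows the message. We use the same principle, that help is worth more when it is tailored to the message. In those separations, however, the decoder does not know the state, and the better system has an additional link. Here the decoder knows the state, and the better system has no additional link. To our knowledge, the worst-case gap in this setting has not been determined before.

Several of our tools are borrowed. A channel that outputs noise unless the input quotes a part of the state appears in \cite[Example 9]{LW}. Replacing a distribution by finitely many samples is the soft-covering idea of \cite{Wyn,HV}. The Gaussian example uses pulse-position modulation as in \cite{Ver}, and it lets the fading select one of many prepared answers, in the manner of oblivious transfer \cite{Kil}.

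Section \ref{discrete} gives the model and treats finite-state channels. Section \ref{gauss} treats Gaussian fading. Section \ref{eval} evaluates the bounds, and Section \ref{con} concludes.

Logarithms are natural unless a base is shown, and rates are in nats. We write $[M]=\{1,\dots,M\}$ and $a_m^n=(a_m,\dots,a_n)$. The binary entropy function is $h(\cdot)$, and $|\rho|$ is the sum of the entries of a nonnegative vector $\rho$.

\section{Markov Channel With a Finite Feedback Link}\label{discrete}
The state $\{U_n\}$ is a stationary Markov process that is independent of the message and is not affected by the inputs. The output $Y_n$ is a fixed function of the input $X_n$, the state $U_n$, and the $n$th term of an independent i.i.d. noise sequence. The receiver observes $U_n$ and $Y_n$. In this section the input, output and state alphabets are finite.

We assume throughout that there is an integer $d$, coprime to $T$, such that consecutive state blocks of length $N$ form an ergodic sequence whenever $N$ is coprime to $d$. This holds for an irreducible finite chain whose period $d$ is coprime to $T$. It holds with $d=1$ for every mixing process.

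\subsubsection*{Encoding and Decoding}
The block length $N$ is a multiple of $T$, and the message $W$ is uniform with rate $R$. Just before the transmission at time $n_i=(i-1)T+1$, the transmitter receives without error a $b$-bit word
\begin{equation}
V_i=f_i(U_1^{n_i},Y_1^{n_i-1}).
\end{equation}
The input $X_n$ is a function of $W$ and the words received so far. The decoder uses $(Y_1^N,U_1^N)$. We call this \emph{output feedback}. Its capacity under the average error criterion, optimized over the maps $f_i$, is $\Co(b)$. In \emph{state feedback}, $V_i$ is an arbitrary function of $U_1^{n_i}$ alone, and the capacity is $\Cs(b)$.

For any reliable sequence of codes of either kind, Fano's inequality gives
\begin{align}
NR-o(N)&\le I(W;Y_1^N|U_1^N)\le\sum_{n=1}^N I(W,Y_1^{n-1},X_n;Y_n|U_1^N)\notag\\
&=\sum_{n=1}^N I(X_n;Y_n|U_1^N).\label{fano}
\end{align}
For $n$ in period $i$, the $n$th term is at most $I(X_n;Y_n|U_n,U_{n_i})$, and $X_n$ is independent of $U_n$ given $U_{n_i}$. Hence $\Cs(b)\le\Co(b)\le C^*$, where $C^*$ is the capacity in \cite[Theorem 1]{AMK}. So no use of the periodic link exceeds $C^*$, and what can be improved is the width of the link.

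Fix $T$ and $b$. Let $\Delta(q,k)$ be the supremum of $\Co(b)-\Cs(kb)$ over all channels as above with at most $q$ output letters.

\begin{thm}\label{t1}
Let $T,b\ge1$ be fixed integers.
\begin{enumerate}
\item[(i)] If $2^b$ divides $q$, then for every $\epsilon>0$ there is a channel with $q$ outputs and an irreducible aperiodic state chain such that
\begin{equation}\label{sep}
\Co(b)\ge\log q-\epsilon,\qquad \Cs(B)\le\log\Big(1+\frac Bb\Big)+\epsilon\quad\text{for all }B\ge1.
\end{equation}
\item[(ii)] For all $q,k\ge1$, $\ \Delta(q,k)\le\log\big(1+\frac{q-1}{k}\big)$.
\item[(iii)] If $q\to\infty$ and $1\le k=o(q)$, then $\Delta(q,k)=\log\frac{q}{k+1}+o(1)$.
\end{enumerate}
\end{thm}

Here and in Section \ref{gauss}, the achievability part constructs a channel with a large gap, and the converse bounds the gap of every channel.

\subsection{Achievability}
We begin with a standard coding lemma, in a form that also covers Section \ref{gauss}. A \emph{protocol} is defined like a code, with two changes. The message is replaced by an arbitrary private random variable $S$, and both ends may use a shared random variable $\Omega$. The variables $S$, $\Omega$, the states and the noise are independent.

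\begin{lem}\label{coding}
Given a protocol of length $N$, every rate below
\[
\frac{I(S;Y_1^N|U_1^N,\Omega)}{N+dT}
\]
is achievable by deterministic codes with the same kind and width of feedback. In the Gaussian case, if the protocol has mean energy at most $N\mathcal P$, the codes have average power at most $\mathcal P$.
\end{lem}

\emph{Proof:} Append between $1$ and $d$ idle periods so that the length is coprime to $d$. Repeat the protocol, each time restarting the feedback and using a fresh $\Omega$. Take the successive values of $S$ from a random codebook with i.i.d. entries. The information density is then a sum over a stationary ergodic sequence. By the ergodic theorem and the random coding bound \cite{VH}, the mean error probability tends to zero at the stated rates. Owing to the idle periods, the mean power is at most a fixed fraction, less than one, of $\mathcal P$. Markov's inequality therefore gives a realization of the codebook and the shared variables that has both small error probability and power at most $\mathcal P$. \hfill$\square$

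\subsubsection*{The channel}
Let $M=2^b$, identify $b$-bit words with $[M]$, and let $\pi:[q]\to[M]$ take each value equally often. Integers $m$ and $D$ will be chosen later, in that order. Let $\{F_n\}_{n\in\mathbb Z}$ be independent uniformly random functions from $[D]$ to $[q]$, and set
\[
U_n=(F_{n-mT},\dots,F_n).
\]
This chain is irreducible and aperiodic. An input letter is a triple $(z,t,v)\in[D]\times[T]\times[M]^m$. It is \emph{good} at time $n$ if
\begin{equation}\label{good}
v_j=\pi\big(F_{n-t-(j-1)T}(z)\big),\qquad j=1,\dots,m.
\end{equation}
A good letter produces $Y_n=F_n(z)$. Any other letter produces an independent uniform output. For each pair $(z,t)$ exactly one $v$ is good. The lags $t+(j-1)T$ are distinct, so these $DT$ vectors are independent and uniform on $[M]^m$.

\subsubsection*{State feedback is weak}
Consider $B$-bit state feedback and fix $n$. The law of $X_n$ given $U_1^N$ is determined by the words received up to time $n$. Condition on the words sent before time $n-mT$, which are independent of $U_n$. At most $m+1$ further words are sent up to time $n$. The law of $X_n$ is therefore one of $K=2^{B(m+1)}$ fixed distributions $P_1,\dots,P_K$.

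Call a letter \emph{heavy} for $P_f$ if its probability is at least $m^{-2}$, and \emph{light} otherwise. Let $\eta_f$ be the number of good heavy letters, and let $\mu_f$ be the total probability of the good light letters. Given the state, the output depends on the input only through the variable that equals $F_n(z)$ for a good letter and a dummy symbol otherwise. Unless the letter is good and light, this variable takes at most $1+\eta_f$ values. Its entropy, and hence the mutual information under $P_f$, is at most
\begin{equation}\label{ent}
\log(1+\eta_f)+h(\mu_f)+\mu_f\log q.
\end{equation}

Each of $\eta_f$ and $m^2\mu_f$ is a sum, over the pairs $(z,t)$, of independent variables in $[0,1]$ with total mean at most $m^2M^{-m}$. Such a sum $\Sigma$ satisfies $\E e^{s\Sigma}\le\exp(e^sm^2M^{-m})$ for $s>0$. Take $m$ large and $e^s=M^m/m^2$, so that this bound equals $e$. Since $s\,\E\max_f\Sigma_f\le\log\sum_f\E e^{s\Sigma_f}$, both $\E\max_f\eta_f$ and $m^2\,\E\max_f\mu_f$ are at most
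\begin{equation}
\frac{1+B(m+1)\log2}{mb\log2-2\log m},
\end{equation}
which tends to $B/b$ as $m\to\infty$. The expression (\ref{ent}) is concave in $(\eta_f,\mu_f)$. Jensen's inequality and (\ref{fano}) now give $\Cs(B)\le\log(1+B/b)+o(1)$ as $m\to\infty$, uniformly in $D$. Fix $m$ so that the last term is at most $\epsilon$ for all $B\le bq$. For larger $B$, the bound in (\ref{sep}) exceeds $\log q$ and is trivial.

\subsubsection*{Output feedback is strong}
Let the private variable be a uniform $Z\in[D]$. The receiver echoes its latest output by sending $V_i=\pi(Y_{(i-1)T})$, with the convention $V_i=1$ for $i\le1$. At time $(i-1)T+t$, where $t\in[T]$, the transmitter sends
\[
\big(Z,\ t,\ (V_i,V_{i-1},\dots,V_{i-m+1})\big).
\]
Call $V_i$ \emph{correct} if it equals $\pi(F_{(i-1)T}(Z))$. By (\ref{good}), the inputs of period $i$ are good exactly when the last $m$ words are correct. In that case $V_{i+1}$ is correct too, so all later inputs are good. Otherwise $Y_{iT}$ is fresh noise, and $V_{i+1}$ is correct with conditional probability $1/M$. Each successive group of $m$ words is thus entirely correct with conditional probability at least $M^{-m}$. The expected number of bad inputs is at most $N_0=T(1+mM^m)$, and the chain rule gives
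\begin{equation}
H(Y_1^N|U_1^N,Z)\le N_0\log q.
\end{equation}

Given $Z=z$ alone, $Y_1^N$ is uniform on $[q]^N$. Indeed, $Y_n$ is either $F_n(z)$ or noise, both are uniform and independent of the past, and the past decides which one is used. Moreover, $\Pr(y_1^N|z,U_1^N)$ depends on the states only through the sequence $\{F_n(z)\}_n$. It follows that
\[
\Pr(y_1^N|U_1^N)=\frac1D\sum_{z=1}^D\Pr(y_1^N|z,U_1^N)
\]
is an average of $D$ bounded i.i.d. variables of mean $q^{-N}$. By the law of large numbers, $H(Y_1^N|U_1^N)\to N\log q$ as $D\to\infty$. Lemma \ref{coding} yields rates approaching $\frac{N-N_0}{N+T}\log q$. Choosing $N$ large, and then $D$ large, proves (i).

\subsection{Converse}\label{replica}
We turn any code with $b$-bit output feedback into a protocol with $kb$-bit state feedback. Let $\Omega$ consist of $k$ independent fictitious messages and $k$ independent noise sequences. Using $\Omega$ and the true states, the receiver runs $k$ \emph{replicas} of the whole system and sends their $k$ feedback words. This is state feedback, since no actual output is used. The transmitter can then compute the replica inputs $X_n^{(1)},\dots,X_n^{(k)}$ by time $n$. These inputs are functions of $(U_1^N,\Omega)$. Given $U_1^N$ alone, they are i.i.d. with the law of $X_n$ given $U_1^N$ in the original code.

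At each time the transmitter sends one of the $k$ replica inputs. The choices are private, uniform and independent, and together they form $S$. Then $I(S;Y_1^N|U_1^N,\Omega)$ is a sum of $N$ single-letter terms. By (\ref{fano}) and Lemma \ref{coding}, it suffices to bound the loss in each term.

Fix $n$ and the state sequence. Let $X$ have the conditional law of $X_n$, let $Q_x$ be the output law for input $x$, and put $Q=\E Q_X$ and $\hat Q=\frac1k\sum_jQ_{X^{(j)}}$. The original term is $I=H(Q)-\E H(Q_X)$, and the new term is $\E H(\hat Q)-\E H(Q_X)$. Since $\hat Q(y)$ has mean $Q(y)$ and variance at most $Q(y)(1-Q(y))/k$, the loss is
\begin{equation}
\E D(\hat Q\|Q)\le\log\sum_{y:Q(y)>0}\frac{\E\hat Q(y)^2}{Q(y)}\le\log\Big(1+\frac{q-1}{k}\Big).
\end{equation}
This proves (ii).

For (iii), add a fixed letter $X^{(0)}$ to the list, and send $X^{(J)}$ with $J$ uniform on $\{0,\dots,k\}$. Put $a=\log(k+1)$. If $I\le\log q-a$, the loss is at most $\log q-a$. Otherwise
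\begin{equation}\label{near}
\E H(Q_X)\le a,\qquad \log q-H(Q)\le a.
\end{equation}
Let $Q'$ be any fixed output law. Define $\mathcal G=\{y:Q'(y)>q^{-1/2}\}$ and $\mathcal H_x=\{y:Q_x(y)<q^{-1/4}\}$. Since $|\mathcal G|\le\sqrt q$, the data processing inequality for the divergence from the uniform law gives $\frac12Q(\mathcal G)\log q\le a+\log2\le2a$. The first bound in (\ref{near}) gives $\frac14\E Q_X(\mathcal H_X)\log q\le a$. Outside $\mathcal G\cup\mathcal H_x$ we have $Q'/Q_x\le q^{-1/4}$. Applying the Cauchy--Schwarz inequality on $\mathcal G\cup\mathcal H_X$, we obtain
\begin{equation}\label{bhat}
\E\sum_y\sqrt{Q_X(y)Q'(y)}\le\gamma\triangleq q^{-1/8}+\sqrt{8a/\log q}.
\end{equation}
The inequality $\log(1+\sum_i s_i)\le\sum_i\sqrt{s_i}$ shows that, for a given list,
\[
H(J|Y)\le\frac1{k+1}\sum_{i\ne j}\sum_y\sqrt{Q_{X^{(i)}}(y)Q_{X^{(j)}}(y)}.
\]
Every pair contains a replica that is independent of the other member. By (\ref{bhat}), the mean of the right side is at most $k\gamma$. The new term is thus at least $a-k\gamma$, and the loss is at most $\log q-a+k\gamma$. Together with (ii), this gives
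\begin{equation}
\Delta(q,k)\le\log\frac q{k+1}+\min\Big\{k\gamma,\ \frac1k+\frac kq\Big\}.
\end{equation}
The first entry of the minimum tends to zero when $k\le(\log q)^{1/4}$, and the second does so for all larger $k=o(q)$. The matching lower bound is (i) with $2^b\lfloor q/2^b\rfloor$ outputs.

\rightline{$\blacksquare$}

\section{Gaussian Channel}\label{gauss}
We now consider the fading channel of \cite[Section III]{AMK}. After the receiver removes the phase,
\begin{equation}
Y_n=\sqrt{U_n}\,X_n+Z_n,
\end{equation}
where the $Z_n$ are i.i.d. circularly symmetric complex Gaussian variables of unit variance. The gain $U_n\ge0$ has finite mean and satisfies the assumptions of Section \ref{discrete}. The power constraint is $\frac1N\sum_n\E|X_n|^2\le\mathcal P$, averaged over messages, states and noise. Inequality (\ref{fano}) remains valid.

Let $\Gamma(c,k)$ be the supremum of $\Co(b)$ over all such fading processes, periods $T$ and powers $\mathcal P$ for which $\Cs(kb)\le c$.

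\begin{thm}\label{t2}
Let $b\ge1$ be fixed.
\begin{enumerate}
\item[(i)] For all $c>0$, $k\ge1$ and $\delta>0$,
\begin{equation}\label{gup}
\Gamma(c,k)\le\frac c\delta\Big(e^\delta-1+\frac{1+\log(1+\delta/c)}{k}\Big).
\end{equation}
\item[(ii)] As $\lambda\triangleq\frac1k\log\frac1c\to\infty$, uniformly in $k\ge1$,
\begin{equation}
\Gamma(c,k)=(1+o(1))\,\frac{c\lambda}{\log\lambda}.
\end{equation}
The lower bound holds already for fading processes with finitely many states.
\end{enumerate}
\end{thm}

The construction needs a short list of fading patterns against which power control does little better than it does against fully random patterns. We use Finner's inequality \cite{Fin}, which reads as follows. Let $\Psi_1,\dots,\Psi_m$ be nonnegative functions of a finite family of independent random variables, each variable entering at most $\kappa$ of the functions. Then $\E\prod_j\Psi_j^{1/\kappa}\le\prod_j(\E\Psi_j)^{1/\kappa}$.

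\begin{lem}\label{sample}
Let $\mathcal A_1,\dots,\mathcal A_m$ be random subsets of a set of $\nu$ slots. Suppose that they are functions of finitely many independent variables, each of which enters at most $\kappa$ of the sets. Let $0<\theta\le1$, and for $\rho\in[0,\infty)^\nu$ put
\[
\Phi_j(\rho)=\sum_{s\in\mathcal A_j}\log(1+\rho_s)-\theta|\rho|.
\]
Suppose that $\E e^{\Phi_j(\rho)}\le1$ for all $j$ and $\rho$, and that $m/\kappa\ge K\nu\log(1+\nu/\theta)+2$. Then, with probability at least $1-e^{-2}$,
\begin{equation}\label{samp}
\frac1m\sum_{j=1}^m\max_{f\in[K]}\Phi_j(\rho^f)\le\log K+2\qquad\text{for all }\rho^1,\dots,\rho^K.
\end{equation}
\end{lem}

\emph{Proof:} Fix the $K$ vectors and let $\psi_j=\max_f\Phi_j(\rho^f)$. Then $\E e^{\psi_j}\le K$, so Finner's inequality gives $\E\exp(\sum_j\psi_j/\kappa)\le K^{m/\kappa}$. Hence $\frac1m\sum_j\psi_j$ exceeds $\log K+1$ with probability at most $e^{-m/\kappa}$. Take a union bound over the at most $(1+\nu/\theta)^{K\nu}$ choices whose entries are multiples of $1/\nu$ in $[0,1/\theta]$. For a general vector, truncating the entries at $1/\theta$ does not decrease $\Phi_j$. Rounding them down to this grid then decreases $\Phi_j$ by at most $1$. \hfill$\square$

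\subsection{Achievability}
The data will be carried by the position of one pulse per frame. To place the pulse in a slot that is not faded, the transmitter needs a word of about $\log\lambda$ nats that depends on both the data and the state. The receiver learns this word from an earlier stage of the frame. That stage must not itself offer $\log\lambda$ nats to a state-feedback system, so it is protected in the same way by a much shorter word.

All asymptotic statements below are for $\lambda\to\infty$, uniformly in $k$. Put
\begin{gather*}
\En=k(\lambda-\sqrt\lambda),\quad D=\lfloor e^{\En}\rfloor,\quad \omega=\log\log\lambda,\quad A=\lceil\log^2\lambda\rceil,\quad M=\lceil\lambda\rceil,\\
r_1=\Big\lceil\frac{\log_2A}{b}\Big\rceil,\quad r_2=\Big\lceil\frac{\log_2M}{b}\Big\rceil,\quad r=r_1+r_2+3,\\
K_1=2^{kb(r_1+2)},\quad K_2=2^{kbr},\quad \tau=\lceil DK_2\En^3\rceil,\quad m=\tau\lceil K_1\En^3\rceil.
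\end{gather*}
Then $M\le2\En$ for large $\lambda$, and
\begin{equation}\label{sizes}
\log K_1=o(k\log\lambda),\quad \log K_2=(1+o(1))k\log\lambda,\quad \log m=\En+O(k\log\lambda).
\end{equation}

\subsubsection*{The fading patterns}
For $j\in[m]$ and $w\in[M]$, draw $a_j(w)\in[\tau]$ and $\sigma_j(w)\in[A]$ independently and uniformly. Define
\[
\mathcal A_j=\{(w,a_j(w),\sigma_j(w)):w\in[M]\}\subset[M]\times[\tau]\times[A].
\]
Apply Lemma \ref{sample} with $\kappa=1$, $K=K_1$ and $\theta=1/(\tau A)$. The moment condition follows from independence over $w$ and $1+s\le e^s$. The size condition holds because $K_1\nu\log(1+\nu/\theta)=O(K_1\tau A\En^2)=o(m)$. By the Chernoff bound, the probability that some pair $(w,a)$ satisfies $a_j(w)=a$ for more than $2m/\tau$ indices $j$ is at most $M\tau e^{-m/(3\tau)}=o(1)$. Fix a realization for which (\ref{samp}) holds and there is no such pair.

Next draw independent bits $\xi(z,w,a)$, for $(z,w,a)\in[D]\times[M]\times[\tau]$, each equal to $1$ with probability $\omega/M$. Define
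\[
\mathcal B_j=\{(z,w):\xi(z,w,a_j(w))=1\}\subset[D]\times[M].
\]
Apply Lemma \ref{sample} to these sets with $\kappa=2m/\tau$, $K=K_2$ and $\theta=\omega/M$. Each slot belongs to $\mathcal B_j$ independently with probability $\theta$, which gives the moment condition. The size condition holds because $m/\kappa=\tau/2$, whereas $K_2\nu\log(1+\nu/\theta)=O(K_2D\En^2)$. By Markov's inequality, each of the following holds with probability at least $3/4$:
\begin{enumerate}
\item[(a)] at most $4\omega D\tau$ of the bits $\xi$ equal $1$;
\item[(b)] for all but a fraction $4e^{-\omega}$ of the pairs $(z,j)$, there is a $w$ with $(z,w)\in\mathcal B_j$.
\end{enumerate}
Fix a realization satisfying (\ref{samp}), (a) and (b). Let $w(z,j)$ be the smallest $w$ in (b), or $1$ if there is none.

\subsubsection*{The channel}
Let $T\ge m\En$, and divide time into frames of length $L=rT+1$. A frame consists, in order, of a window of $T$ uses, a gap of $r_1T$ uses, a second window of $T$ uses, a gap of $r_2T$ uses, a third window of $T$ uses, and one further use. Each frame has an independent uniform index $J\in[m]$. The three windows begin with the following stages.
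\begin{itemize}
\item Stage 0 has slots indexed by $[m]$. Slot $J$ has gain $G_0=mA^3/\En$.
\item Stage 1 has slots indexed by $[M]\times[\tau]\times[A]$. Those in $\mathcal A_J$ have gain $G_1=\tau A/\En$.
\item Stage 2 has slots indexed by $[D]\times[M]$. Those in $\mathcal B_J$ have gain $1$.
\end{itemize}
Each stage has at most $m$ slots and so fits in its window. All other gains are zero. The power is $\mathcal P=2\En/L$.

With a uniform initial position, the pair (position in the frame, $J$) is a stationary irreducible Markov chain. Its period $L$ is coprime to $T$. Add to the gain of each state a number in $(0,1/\En)$, so that different states have different gains. The gain is then itself a Markov chain, as the model requires. The receiver can recreate the unperturbed channel by scaling its output and adding noise taken from $\Omega$.

\subsubsection*{Output feedback is strong}
The first $\lceil\log_2L\rceil$ feedback words tell the transmitter where the frames begin. In each later frame, the transmitter draws a fresh private uniform $z\in[D]$. We use the bound $\Pr(\mathrm{Re}\,Z_n>s)\le e^{-s^2}$ for $s\ge0$, and we bound the error probability of each stage on the event that the earlier ones succeed. By (b), we may assume $(z,w(z,J))\in\mathcal B_J$, at a cost of $4e^{-\omega}$.

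In Stage 0, the transmitter sends $2\omega\,\sigma_j(w(z,j))/\sqrt{G_0}$ in every slot $j$. The receiver rounds the real part of the output in slot $J$ to the nearest signal level, and obtains $\hat\sigma\in[A]$. This equals $\sigma_J(w(z,J))$ except with probability $2e^{-\omega^2}$. It returns $\hat\sigma$ during the first gap. The energy used is at most $4\omega^2\En/A=o(\En)$.

In Stage 1, the transmitter sends a pulse of amplitude $4\sqrt{(\log M)/G_1}$ in every slot $(w,a,\hat\sigma)$ with $\xi(z,w,a)=1$. The receiver compares the real parts in the $M$ slots of $\mathcal A_J$ with $2\sqrt{\log M}$. It identifies those that carry a pulse, except with probability $M^{-3}$. The slot indexed by $w$ carries a pulse exactly when $(z,w)\in\mathcal B_J$ and $\sigma_J(w)=\hat\sigma$. The smallest such index is therefore $w(z,J)$. During the second gap, the receiver returns the smallest detected index $\hat w$, or $1$ if there is none. By (a), the mean energy is at most $64\,\omega\En(\log M)/A=o(\En)$.

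In Stage 2, the transmitter sends one pulse of amplitude $\sqrt\En+2\omega$ in slot $(z,\hat w)$, which has gain $1$. The receiver looks for the unique slot $(z',\hat w)$ whose real part exceeds $\sqrt\En+\omega$. It fails to recover $z$ with probability at most $e^{-\omega^2}+De^{-(\sqrt\En+\omega)^2}\le2e^{-\omega^2}$.

The mean energy per frame is $(1+o(1))\En\le2\En$, and the total error probability is $o(1)$. By Fano's inequality, each frame conveys $(1-o(1))\log D$ nats. Lemma \ref{coding}, applied to protocols of increasing length, gives
\begin{equation}\label{olow}
\Co(b)\ge(1-o(1))\,\En/L.
\end{equation}

\subsubsection*{State feedback is weak}
For a code with $kb$-bit state feedback, let $\rho_n=\E[|X_n|^2\,|\,U_1^N]$. This is a function of the words received by time $n$. The right side of (\ref{fano}) is at most $\sum_n\E\log(1+U_n\rho_n)$. Removing the perturbation of the gains lowers this sum by at most $N\mathcal P/\En$, which is $2$ nats per frame. The two incomplete frames at the ends contribute $O(\log N)$ as $N\to\infty$ with the channel fixed.

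Condition on the frame boundaries, consider a complete frame, and condition also on all states before it. Its index $J$ is still uniform. Let $\En_0,\En_1,\En_2$ be the conditional mean energies of its three stages.

At most $r_1+2$ words arrive between the start of the frame and the end of Stage 1. The power vector $\rho$ of that stage therefore takes at most $K_1$ values. By (\ref{samp}), applied to the vectors $G_1\rho$, Stage 1 contributes at most $\log K_1+2+\En_1/\En$. In the same way, Stage 2 contributes at most $\log K_2+2+\omega\En_2/M$.

If no feedback instant falls in Stage 0, its powers do not depend on $J$. By concavity, it contributes at most
\[
\log(1+G_0\En_0/m)\le3\log A+\En_0/\En.
\]
Otherwise it contributes at most $\log(1+G_0\En_0)\le\log m+3\log A+\En_0/\En$. Since $L\equiv1\pmod T$, the second case occurs in exactly $m$ of any $T$ consecutive frames, a fraction at most $1/\En$.

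We have $1/\En\le\omega/M$ for large $\lambda$, and the average energy per frame is at most $2\En$. Summing over the frames gives $\Cs(kb)\le R_0/L$, where, by (\ref{sizes}),
\begin{equation}
R_0\triangleq\log(K_1K_2A^3)+\frac{\log m}{\En}+\frac{2\omega\En}{M}+6=(1+o(1))\,k\log\lambda.
\end{equation}

The quantity $R_0$ does not depend on $T$. Choose the smallest $T$ for which $L\ge R_0/c$. This choice satisfies $T\ge m\En$, because
\[
\log\frac1c-\log(rm\En)=k\big(\sqrt\lambda-O(\log\lambda)\big)\to\infty.
\]
Then $\Cs(kb)\le c$ and $L=(1+o(1))R_0/c$. Substituting in (\ref{olow}) gives $\Gamma(c,k)\ge(1-o(1))\,c\lambda/\log\lambda$.

\subsection{Converse}
Take any channel with $\Cs(kb)\le c$ and a reliable sequence of codes with $b$-bit output feedback. Run $k$ replicas as in Section \ref{replica}. This time the transmitter uses only their powers. It sends $\sqrt{\bar\rho_n}\,S_n$, where
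\[
\bar\rho_n=\frac1k\sum_{j=1}^k|X_n^{(j)}|^2
\]
and the $S_n$ are private i.i.d. circularly symmetric Gaussian variables of unit variance. The mean energy is unchanged. With $\ell_n=\log(1+U_n\bar\rho_n)$, Lemma \ref{coding} gives
\begin{equation}\label{lc}
\sum_{n=1}^N\E\ell_n\le(N+dT)\,c.
\end{equation}

Fix $n$ and the state sequence, and drop the time index. Write $\ell=\delta\Lambda+\zeta$, where $\Lambda$ is a nonnegative integer and $0\le\zeta<\delta$. For $Y=\sqrt u\,X^{(1)}+Z$ with independent noise $Z$,
\begin{equation}\label{split}
I(X^{(1)};Y)\le I(X^{(1)};\Lambda)+I(X^{(1)};Y|\Lambda).
\end{equation}
The replicas are i.i.d. and $\Lambda$ is a symmetric function of them, so
\begin{equation}\label{first}
k\,I(X^{(1)};\Lambda)\le I(X^{(1)},\dots,X^{(k)};\Lambda)=H(\Lambda)\le g(\E\ell/\delta).
\end{equation}
Here $g(s)=\log(1+s)+s\log(1+1/s)$ is the largest entropy of a nonnegative integer variable with mean $s$. It is increasing and concave. Symmetry also gives $\E[|X^{(1)}|^2\,|\,\Lambda]=\E[\bar\rho\,|\,\Lambda]$. Hence
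\begin{align}
I(X^{(1)};Y|\Lambda)&\stackrel{a}{\le}\E\log\big(1+u\,\E[\bar\rho\,|\,\Lambda]\big)=\E\big[\delta\Lambda+\log\E[e^\zeta|\Lambda]\big]\notag\\
&\stackrel{b}{\le}\E[\delta\Lambda+e^\zeta-1]\ \stackrel{c}{\le}\ \frac{e^\delta-1}{\delta}\,\E\ell,\label{second}
\end{align}
where ($a$) is the Gaussian maximum-entropy bound, ($b$) uses $\log s\le s-1$, and ($c$) uses the convexity of the exponential on $[0,\delta]$ and $e^\delta-1\ge\delta$.

Average (\ref{split})--(\ref{second}) over the states and over $n$. By (\ref{fano}), (\ref{lc}) and the concavity of $g$, letting $N\to\infty$ gives
\begin{equation}
\Co(b)\le\frac{e^\delta-1}{\delta}\,c+\frac{g(c/\delta)}{k}.
\end{equation}
Since $g(s)\le s+s\log(1+1/s)$, this proves (i).

Finally, take $\delta=\log\lambda-\log\log\lambda$. Then $e^\delta=o(\lambda)$, and $\frac1k(1+\log(1+\delta/c))=\lambda+O(\log\delta)$. The right side of (\ref{gup}) is $(1+o(1))\,c\lambda/\log\lambda$, which completes (ii).

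\rightline{$\blacksquare$}

\textit{Remark:} In \cite{AMK}, one Gaussian codebook with state-driven power control is shown to be optimal when the gain is reported exactly. Theorem \ref{t2} shows that this conclusion does not extend to links of fixed finite width, even up to a constant factor, however the state is quantized.

\section{Performance Evaluation}\label{eval}
We ask by what factor $k$ the link must be widened if only state feedback is allowed. For finite-state channels, the gap is visible with four output letters. Theorem \ref{t1}(i) with $b=1$ and $q=4$ gives almost $2$ bits per use with output feedback, against at most about $1$ bit with state feedback over the same link.

Table \ref{tab} lists the bounds for $q=1024$. For every even $q$, there are channels on which fewer than $q/2-1$ state bits per period cannot come within one bit of $\Co(1)$. On the other hand, $q-1$ state bits per period always do.

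\begin{table}[ht]
\centering
\caption{Bounds on $\Delta(1024,k)$ in bits, for $b=1$ and any $T$}\label{tab}
\begin{tabular}{l|cccccc}
$k$ & 1 & 3 & 15 & 63 & 255 & 1023\\ \hline
Lower bound, Theorem \ref{t1}(i) & 9 & 8 & 6 & 4 & 2 & 0\\
Upper bound, Theorem \ref{t1}(ii) & 10 & 8.42 & 6.12 & 4.11 & 2.33 & 1
\end{tabular}
\end{table}

For Gaussian fading, put $s=\frac1k(1+\log(1+1/c))$. If $s\le1$, the choice $\delta=\sqrt s$ in (\ref{gup}) and the inequality $e^\delta-1\le\delta+\delta^2$ give
\begin{equation}
\Cs(kb)\le c\quad\Longrightarrow\quad\Co(b)\le(1+2\sqrt s)\,c.
\end{equation}
This holds for every fading process in the model, including the correlated Rayleigh fading of \cite[Section IV]{AMK}. At low rates, the critical widening factor in the worst case is therefore of order $\log(1/c)$. If $k$ is much larger, the relative loss vanishes. If $k$ is much smaller, Theorem \ref{t2}(ii) shows that the ratio of the two capacities is unbounded.

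\section{Conclusion}\label{con}
Even a receiver with perfect CSI may do far better by returning functions of its outputs than by describing the state. We have determined the worst-case loss of state feedback up to a vanishing additive term for finite-state channels with $k=o(q)$, and up to a factor $1+o(1)$ for Gaussian fading with $k=o(\log\frac1c)$. The extremal channels are specially built and have very large state spaces. We have not determined the worst case for a fixed output alphabet, or for Gaussian fading with a fixed period, and we do not know whether the two capacities differ for Rayleigh fading.

\begin{thebibliography}{99}
\bibitem{GV} A. Goldsmith and P. Varaiya, ``Capacity of fading channels with channel side information,'' \emph{IEEE Trans. Inform. Theory}, vol. 43, pp. 1986--1992, 1997.

\bibitem{CS} G. Caire and S. Shamai, ``On the capacity of some channels with channel state information,'' \emph{IEEE Trans. Inform. Theory}, vol. 45, pp. 2007--2019, 1999.

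\bibitem{Vis} H. Viswanathan, ``Capacity of Markov channels with receiver CSI and delayed feedback,'' \emph{IEEE Trans. Inform. Theory}, vol. 45, pp. 761--771, 1999.

\bibitem{PWG} H. H. Permuter, T. Weissman, and A. J. Goldsmith, ``Finite state channels with time-invariant deterministic feedback,'' \emph{IEEE Trans. Inform. Theory}, vol. 55, pp. 644--662, 2009.

\bibitem{LLC} V. K. N. Lau, Y. Liu, and T.-A. Chen, ``Capacity of memoryless channels and block-fading channels with designable cardinality-constrained channel state feedback,'' \emph{IEEE Trans. Inform. Theory}, vol. 50, pp. 2038--2049, 2004.

\bibitem{RSS} A. Rosenzweig, Y. Steinberg, and S. Shamai, ``On channels with partial channel state information at the transmitter,'' \emph{IEEE Trans. Inform. Theory}, vol. 51, pp. 1817--1830, 2005.

\bibitem{LW} A. Lapidoth and L. Wang, ``State-dependent DMC with a causal helper,'' arXiv:2304.12687, 2023.

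\bibitem{YT} S. Y\"uksel and S. Tatikonda, ``Capacity of Markov channels with partial state feedback,'' in \emph{Proc. IEEE Int. Symp. Inform. Theory}, 2007.

\bibitem{APW} H. Asnani, H. Permuter, and T. Weissman, ``To feed or not to feed back,'' arXiv:1011.1607, 2010.

\bibitem{Kra} G. Kramer, ``Information rates for channels with fading, side information and adaptive codewords,'' arXiv:2302.02903, 2023.

\bibitem{AMK} M. Ansari Sadrabadi, M. A. Maddah-Ali, and A. K. Khandani, ``On the capacity of time-varying channels with periodic feedback,'' arXiv:cs/0703144, 2007.

\bibitem{LS} A. Lapidoth and Y. Steinberg, ``The state-dependent channel with a rate-limited cribbing helper,'' arXiv:2401.12763, 2024.

\bibitem{LWY} A. Lapidoth, L. Wang, and Y. Yan, ``Message-cognizant assistance and feedback for the Gaussian channel,'' arXiv:2310.15768, 2023.

\bibitem{Wyn} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inform. Theory}, vol. 21, pp. 163--179, 1975.

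\bibitem{HV} T. S. Han and S. Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inform. Theory}, vol. 39, pp. 752--772, 1993.

\bibitem{Ver} S. Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inform. Theory}, vol. 36, pp. 1019--1030, 1990.

\bibitem{Kil} J. Kilian, ``Founding cryptography on oblivious transfer,'' in \emph{Proc. 20th ACM Symp. Theory of Computing}, pp. 20--31, 1988.

\bibitem{VH} S. Verd\'u and T. S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inform. Theory}, vol. 40, pp. 1147--1157, 1994.

\bibitem{Fin} H. Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol. 20, pp. 1893--1901, 1992.
\end{thebibliography}
\end{document}
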